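# Robust and efficient residual scales for arbitrary designs and any number of predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with Gaussian errors, $n$ observations, $p<n$ coefficients and an arbitrary design, when an adversary who has seen the sample replaces $k$ observations. Let $m=n-p$. For all $k<m/2$, we show that the minimax error for the logarithm of the residual scale, over all estimators and in the worst case over designs, equals
$$\frac1{\sqrt m}+\log\frac{m}{m-2k}+\frac{k}{m(m-2k)}\log\binom np$$
up to universal constants. When the last term dominates and only responses are replaced, its constant is asymptotically one. A penalized trimmed scale attains this order without knowing $k$. It has maximal breakdown point and can be tuned to any finite-sample efficiency $1-\eta<1$ at all designs. We also treat Hampel's problem among all equivariant estimators. For $m\ge3$ and $\eta\le1/2$, the smallest worst-case gross-error sensitivity at efficiency $1-\eta$ has order $(n/m)\log\{n/(m\eta)\}$. For response outliers the constant tends to one when $m$ and the logarithm diverge. The estimator requires a combinatorial search.

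*Keywords:* robust scale, maxbias, gross-error sensitivity, efficiency, degrees of freedom

*MSC:* 62F35, 62J05, 62C20

## 1. Introduction

Under Gaussian errors, the accuracy of the least squares residual scale depends on the design only through the residual degrees of freedom. The predictors may be nearly as numerous as the observations, and the coefficients need not be well estimated. We ask how much of this survives when the scale must also resist outliers.

For a fixed number of predictors, Van Aelst, Willems and Zamar (2013) answered this question within the class of generalized M-scales. They showed that the regression fit should minimize the scale itself, and that the resulting asymptotic maxbias of S, τ and MM-scales is free of the distribution of the predictors. They also combined a high breakdown point with the optimality of Hampel et al. (1986). For the location-scale model, see Martin and Zamar (1993).

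Less is known in the large-$p$ regimes listed by Huber (1973), the widest of which requires only that $n-p$ be large. The consistency results for S-scales in Davies (1990) and Smucler (2016) require $p/n\to0$. For larger $p/n$ these scales are biased downwards, and Maronna and Yohai (2010) proposed approximate corrections. The minimax results of Donoho and Montanari (2015), Gao (2020) and Diakonikolas et al. (2026) concern the coefficients and restrict the design. Comminges et al. (2021) found minimax rates for the noise level under sparse mean shifts, without predictors.

We determine the minimax error of the residual scale for every sample size, dimension and number of outliers, with no condition on the design. Its order is that for $m=n-p$ observations with known mean, plus one term that is the price of the unknown regression.

Consider the model
$$y=X\beta+\sigma u,\qquad u\sim N(0,I_n),$$
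where $X$ is any fixed $n\times p$ matrix with rows $x_i^t$ and $0\le p<n$. Put
$$m=n-p,\qquad \kappa=\frac1m\log\binom np,\qquad\text{so that}\quad \log\frac nm\le\kappa\le1+\log\frac nm .$$
We use the replacement model of Donoho and Huber (1983). For $Z=(X,y)$, let $\mathcal N_k(Z)$ be the set of samples that differ from $Z$ in at most $k$ rows. The *maxbias* and the *risk* of a Borel measurable estimator $s$ are
$$\mathrm{MB}_k(s,X)=\sup_{\beta,\sigma}E\sup_{Z'\in\mathcal N_k(Z)}\Big|\log\frac{s(Z')}{s(Z)}\Big|,\qquad R_k(s,X)=\sup_{\beta,\sigma}E\sup_{Z'\in\mathcal N_k(Z)}\Big|\log\frac{s(Z')}{\sigma}\Big| .$$
Both penalize explosion and implosion. We write $\mathrm{MB}^y_k$ and $R^y_k$ when only responses may be replaced.

We call $s$ *equivariant* if $s(X,cy+Xv)=|c|\,s(X,y)$. Its finite-sample *efficiency* is
$$\mathrm{eff}(s,X)=v_m/\mathrm{Var}(\log s),\qquad v_m=\mathrm{Var}(\tfrac12\log\chi^2_m).$$
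At a design of full rank this is at most one, with equality for least squares.

We now define the estimator. The least trimmed sum of squares (Rousseeuw, 1984) with $l$ trimmed observations is
$$Q_l(Z)=\min_{|S|=l}\ \min_{v\in\mathbb R^p}\ \sum_{i\notin S}(y_i-x_i^tv)^2 .$$
For tuning constants $\delta\in(0,1]$ and $\tau>0$, define the convex penalty
$$\pi(x)=(1+\delta)\Big\{\frac{\kappa x}{m-2x}+\frac\tau2\log\frac m{m-2x}\Big\},\qquad0\le x<m/2 .$$
The *penalized trimmed scale* is
$$\hat\sigma(Z)=\exp\{T(Z)-b(X)\},\qquad T(Z)=\min_{0\le l<m/2}\{\tfrac12\log Q_l(Z)+\pi(l)\}. \tag{1}$$
Here $b(X)=E\,T(X,u)$ is a consistency constant. It is computed from the observed design, which may be contaminated. The estimator is equivariant.

The ingredients of (1) have precedents. Penalized residual sums of squares are used for model selection with unknown variance by Baraud, Giraud and Huet (2009), and for outlier detection by She and Owen (2011). Gervini and Yohai (2002) gain efficiency by adaptive trimming. Pison, Van Aelst and Willems (2002) correct trimmed scales by simulation. Our contribution is the form of the penalty, the guarantees at every design, and the matching lower bounds.

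Section 2 bounds the efficiency and maxbias of $\hat\sigma$. Section 3 gives the minimax risk, and Section 4 treats Hampel's problem. Section 5 considers random predictors and states the limits of the results. The Appendix contains the proofs.

## 2. Efficiency and maxbias

**Theorem 1.** *For each $\delta\in(0,1]$ there is a constant $\tau_0(\delta)$ such that the following holds for all $\tau\ge\tau_0(\delta)$, all $0\le p<n$ and all designs $X$.*

*(i) $E\log\hat\sigma=\log\sigma$ and $\mathrm{eff}(\hat\sigma,X)\ge1-e^{-\tau}$.*

*(ii) For $1\le k<m/2$,*
$$\mathrm{MB}^y_k(\hat\sigma,X)\le(1+3\delta)\pi(k),$$
$$\mathrm{MB}_k(\hat\sigma,X)\le(1+3\delta)\pi(k)+\min\{(1+3\delta)\pi(k),\,2\}.$$

In particular, almost surely $\hat\sigma$ neither explodes nor implodes under fewer than $m/2$ replacements. At a design of full rank, no estimator has finite risk for $k\ge m/2$, by Lemma 2 below. In this sense the breakdown point is maximal.

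The idea of the proof is as follows. Explosion is controlled because the $k$ outliers can be trimmed at a cost of about $\pi(k)$. For implosion, the estimator may trim $l$ clean observations in addition to the $k$ removed by the adversary. Unless $l+k$ is a small fraction of $m$, this typically lowers the log scale by at most $2\pi\{(l+k)/2\}$. By convexity this is at most $\pi(l)+\pi(k)$, and the penalty repays $\pi(l)$. The same bound controls the change in $b(X)$, so no condition on leverage is needed.

## 3. Minimax risk

Define
$$R_k^*=\inf_s\sup_XR_k(s,X),\qquad R_k^{y*}=\inf_s\sup_XR^y_k(s,X).$$
The infima are over all estimators, which need not be equivariant and may depend on $k$. Put
$$U=\frac1{\sqrt m}+\log\frac m{m-2k},\qquad A=\frac{\kappa k}{m-2k}.$$

**Theorem 2.**

*(i) There are universal constants $c,C>0$ such that, for all $0\le p<n$ and $0\le k<m/2$,*
$$c\,(U+A)\le R_k^{y*}\le R_k^*\le C\,(U+A).$$
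*The estimator (1) with $\delta=1$ and $\tau=\tau_0(1)$ satisfies the upper bound for all $k$ simultaneously.*

*(ii) Along any sequence $(n,p,k)$ with $k<m/2$ and $A/U\to\infty$, we have $R_k^{y*}/A\to1$. If also $k/m$ is bounded away from zero, then $R_k^*/A\to1$.*

*(iii) Let $X$ have independent standard Gaussian entries, let $n/m\to\infty$ and let $1\le k<m/2$. Then*
$$\inf_sE_XR^y_k(s,X)\ge(1-o(1))\,\frac km\log\frac nm .$$

Three cases illustrate the result.

**Example 1 (Moderate contamination).** For $k\le m/4$ the risk has order
$$\frac1{\sqrt{n-p}}+\frac k{n-p}\log\frac{en}{n-p}.$$
This is $n^{-1/2}+k/n$ whenever $p/n$ stays away from one. There is no additive term $p/n$, and no factor $\log(n/k)$ for locating the outliers. As $p/n\to1$ a logarithm does appear. By (iii), it already appears at Gaussian designs.

**Example 2 (Few degrees of freedom).** If $n/m\to\infty$ and $k/m\to\varepsilon\in(0,1/2)$, then
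$$R^*_k\sim\frac{\varepsilon}{1-2\varepsilon}\log\frac nm .$$
By Theorem 1, a single estimator comes within the factor $(1+\delta)(1+3\delta)$ of this whole curve.

**Example 3 (Just before breakdown).** If $m=2k+1$ and $\min(p,m)\to\infty$, then $R_k^*\sim\frac12\log\binom np$. The guarantee given by the maximal breakdown point thus corresponds to an error by a factor of about $\binom np^{1/2}$, and no estimator does better.

## 4. Optimal trade-off between efficiency and sensitivity

The finite-sample gross-error sensitivity of $s$ is $n\,\mathrm{MB}_1(s,X)$. Let $\Gamma(\eta)$ be the infimum of $\sup_Xn\,\mathrm{MB}_1(s,X)$ over all equivariant $s$ with $\mathrm{eff}(s,X)\ge1-\eta$ at every design. Define $\Gamma^y(\eta)$ in the same way from $\mathrm{MB}_1^y$.

**Theorem 3.** *Let $m\ge3$, $0<\eta\le1/2$ and $H=\log\{n/(m\eta)\}$. There are universal constants $c,C>0$ such that*
$$c\,\frac nmH\le\Gamma^y(\eta)\le\Gamma(\eta)\le C\,\frac nmH .$$
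*If $m\to\infty$ and $H\to\infty$, then $\Gamma^y(\eta)\sim(n/m)H$. The upper bounds are attained by estimators of the form (1), so they remain valid when maximal breakdown point is also required.*

In this limit, one outlier moves the best log scale by
$$\frac{\log(n/m)+\log(1/\eta)}{m}.$$
The first summand is the price of the predictors and the second is the price of efficiency. Giving up efficiency cannot remove the first summand when it dominates the risk, by Theorem 2.

## 5. Random predictors and scope of the results

Let $H_0$ be the law of $(x,y)$ under the regression model with Gaussian errors and an arbitrary distribution of $x$.

**Corollary 1.** *Fix $\gamma<1$, $\varepsilon_0<(1-\gamma)/2$ and tuning constants as in Theorem 1. Suppose that $p\le\gamma n$ and that the observations are independent with law $(1-\varepsilon)H_0+\varepsilon H^*$, where $\varepsilon\le\varepsilon_0$. Then*
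$$\log(\hat\sigma/\sigma)=O_P(n^{-1/2}+\varepsilon),$$
*uniformly in $p,\varepsilon,\beta,\sigma,H^*$ and the distribution of the predictors.*

Indeed, the sample arises from a clean one by replacing $k\sim\mathrm{Bin}(n,\varepsilon)$ rows, with $k$ independent of the clean sample. With probability tending to one, $2k/m$ is bounded away from one. Theorem 1 then applies conditionally on $k$ and the clean design.

The results have four limits.

- The clean errors are Gaussian.
- Outside the asymptotic regimes stated in Theorems 2 and 3, we determine orders and not constants. We have not optimized $\tau_0$.
- The lower bounds use an adversary who sees the errors. They need not hold for independent contamination; Canonne et al. (2023) separate the two models in a testing problem.
- We give no polynomial-time algorithm for (1).

## 6. Appendix

Throughout, $C$ is a universal constant unless stated otherwise, and $\psi$ is the digamma function. We use $1/x\le\psi'(x)\le1/x+1/x^2$. In particular, $v_m=\psi'(m/2)/4$ lies between $1/(2m)$ and $1/(2m)+1/m^2$.

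### The upper bound

For a clean sample put $G_l=\frac12\log(Q_0/Q_l)$. This is nondecreasing in $l$. It depends only on the direction $\omega$ of the least squares residual vector. That direction is uniform on the unit sphere of the residual space, which has dimension at least $m$, and it is independent of $Q_0$.

**Lemma 1.** *Let $0<\theta<1$ and $K=1+\frac32(1-\theta)^{-2}$. For every design, every $1\le l<m$ and $j=m-l$,*
$$\log Ee^{\theta jG_l}\le\kappa l+l\log(m/l)+Kj\log(m/j).$$

*Proof.* Deleting a given set of $l$ rows multiplies $Q_0$ by $\|\Pi\omega\|^2$, where $\Pi$ projects on a subspace of codimension at most $l$ in the residual space. This factor is stochastically at least $B\sim\mathrm{Beta}(j/2,l/2)$. Hence $Ee^{\theta jG_l}\le\binom nlEB^{-\theta j/2}$.

Put $x=(1-\theta)j/2$. For $z\ge x$ we have $\psi'(z)\le3/\{(1-\theta)z\}$. Therefore
$$\log EB^{-\theta j/2}=\int_0^{\theta j/2}\{\psi(\tfrac m2-z)-\psi(\tfrac j2-z)\}\,dz\le\frac j2\,\frac3{1-\theta}\log\Big(1+\frac l{2x}\Big)\le(K-1)\,j\log\frac mj .$$

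Next, $\binom nl/\binom ml=\prod_{i=0}^{l-1}(n-i)/(m-i)$. The factors are nondecreasing in $i$, and the product of all $m$ of them is $e^{\kappa m}$. So $\binom nl\le e^{\kappa l}\binom ml$. Finally, $\log\binom ml\le l\log(m/l)+j\log(m/j)$. ∎

*Proof of Theorem 1.* Take $\beta=0$ and $\sigma=1$. Let $\theta=(1+\delta/2)/(1+\delta)\ge3/4$ and $\Lambda=\kappa+\tau$. All requirements on $\tau_0$ below depend only on $\delta$. Write
$$T=\tfrac12\log Q_0-M,\qquad M=\max_{0\le l<m/2}\{G_l-\pi(l)\}\ge0,$$
and let $\hat l$ be a maximizer.

For $1\le l<m/2$ and $j=m-l$ we have $\frac12\log\{m/(m-2l)\}=\operatorname{artanh}(l/j)\ge l/j$. Hence $\pi(l)\ge t_l:=(1+\delta)\Lambda l/j$. Since $j\log(m/j)\le l$, Lemma 1 gives
$$Ee^{\theta j(G_l-t_l)}\le(\mu/l)^l,\qquad\mu=m\,e^{K-\tau-\delta\Lambda/2}. \tag{2}$$
Thus $Ee^{\theta mM/2}\le1+\sum_{l\ge1}(\mu/l)^l\le e^\mu$. For large $\tau_0$, Jensen's inequality yields
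$$0\le EM\le3\mu/m\le1. \tag{3}$$
So $b(X)$ is finite, and $\log\hat\sigma$ is unbiased by construction.

*Efficiency.* We claim that
$$\mathrm{Var}\,M\le C\Lambda\mu/m^2. \tag{4}$$
If $\mu\le1/2$, then $z_+^2\le e^z$ and (2) give $EM^2\le\sum_l(\theta j)^{-2}(\mu/l)^l\le16\mu/m^2$.

Now let $\mu>1/2$. For large $\tau_0$, the numbers $\Lambda\mu/m$, $\Lambda/m$ and $1/m$ are as small as we wish, and $l_1=\lceil8\mu\rceil<m/2$. The spherical gradient of $-\log\|\Pi\omega\|$ has squared norm $\|\Pi\omega\|^{-2}-1$. The Poincaré inequality on the sphere, applied to truncations of $M$, therefore gives
$$(m-1)\mathrm{Var}\,M\le E(e^{2G_{\hat l}}-1)\le Eh(G_{\hat l}),\qquad h(z)=2ze^{2z}.$$
If $\hat l\le l_1$, then $G_{\hat l}\le G_{l_1}$. Otherwise we use $G_{\hat l}\ge t_{\hat l}$. In both cases,
$$h(G_{\hat l})\le h(t_{l_1})+\sum_{l_1\le l<m/2}h(G_l)1\{G_l\ge t_l\}.$$
The function $h(z)e^{-\theta jz}$ decreases for $z\ge1/(\theta j-2)$, and so for $z\ge t_l$. Also $t_l\le4\Lambda l/m$ and $e^{8\Lambda/m}\le2$. By (2), the $l$th summand has mean at most
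$$h(t_l)(\mu/l)^l\le(8\Lambda/m)\,l\,4^{-l}.$$
Since $h(t_{l_1})\le C\Lambda\mu/m$, this proves (4).

For large $\tau_0$, (4) gives $\mathrm{Var}\,M\le e^{-\tau}/(2m)\le e^{-\tau}v_m$. As $M$ and $Q_0$ are independent, $\mathrm{Var}\,T\le(1+e^{-\tau})v_m$. This proves (i).

*Large trimming sets.* Now $m\ge3$. Put $l_0=\delta m/16$ and
$$\Xi=\max_{l_0\le l<m}\{G_l-2\pi(l/2)\}_+ .$$
For $l\ge l_0$ we have $\log(m/j)\ge\delta/16$. This implies
$$l\log(m/l)\le j\le\frac{16}\delta\,j\log\frac mj,\qquad j\log\frac mj\ge\frac\delta{32}\log m,$$
where the second inequality follows by treating $j\le\sqrt m$ and $j>\sqrt m$ separately. Moreover, $2\theta j\,\pi(l/2)\ge\kappa l+\tau j\log(m/j)$. For $\tau\ge K+112/\delta$, Lemma 1 therefore gives
$$Ee^{\theta j\{G_l-2\pi(l/2)\}}\le m^{-3}.$$
Using $z_+\le e^{z-1}$ and summing over $l$, we get $E\Xi\le m^{-2}$.

*Maxbias.* We use two properties of the penalty. By convexity,
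$$2\pi\{(l+k)/2\}\le\pi(l)+\pi(k). \tag{5}$$
Also $\pi'(2l_0)\le(1-\delta/4)^{-2}\pi'(0)\le(1+\delta)\pi'(0)$, so
$$\pi(l+k)-\pi(l)\le(1+\delta)\pi(k)\qquad\text{if }l+k\le2l_0. \tag{6}$$

Let $Z'\in\mathcal N_k(Z)$. Trimming the replaced rows shows that $Q_{l+k}(Z')\le Q_l(Z)$ and $Q_{l+k}(Z)\le Q_l(Z')$.

The first inequality with $l=0$ gives $T(Z')-T(Z)\le\pi(k)+M$. If $\hat l\ge l_0$, then $M\le\Xi$, by (5) with $k=0$. If $\hat l<l_0$ and $k\le l_0$, we take $l=\hat l$ instead, and (6) gives $T(Z')-T(Z)\le(1+\delta)\pi(k)$.

The second inequality, with $l$ the minimizer for $Z'$, gives
$$T(Z)-T(Z')\le G_{l+k}-\pi(l)-M,\qquad l+k<m.$$
If $l+k<l_0$, the right side is at most $\pi(l+k)-\pi(l)\le(1+\delta)\pi(k)$. Otherwise it is at most $\pi(k)+\Xi$, by (5).

In all cases,
$$\sup_{Z'}|T(Z')-T(Z)|\le(1+\delta)\pi(k)+\Xi+M\,1\{k>l_0\}.$$
Since $\pi(k)\ge\tau k/m$, each of the last two terms has mean at most $\delta\pi(k)$ once $\tau\ge16/\delta^2$. Thus
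$$E\sup_{Z'\in\mathcal N_k(Z)}|T(Z')-T(Z)|\le(1+3\delta)\pi(k). \tag{7}$$
This proves the bound on $\mathrm{MB}^y_k$.

Finally, let $X'$ be any fixed design that differs from $X$ in at most $k$ rows. Then $(X',u)\in\mathcal N_k(X,u)$, so (7) gives $|b(X')-b(X)|\le(1+3\delta)\pi(k)$. The two residual dimensions are at least $m$ and differ by at most $k$. So (3) also gives
$$|b(X')-b(X)|\le1+\tfrac k4\psi'(m/2)\le2.$$
Both bounds are deterministic, so they apply to a design chosen by the adversary. ∎

### Couplings

For $X$ of full rank, let $F$ be an $m\times n$ matrix with orthonormal rows and $FX=0$. Then $W=Fy\sim N(0,\sigma^2I_m)$, and changing $y_i$ moves $W$ along the $i$th column $f_i$ of $F$. Put $a_i=f_i/\|f_i\|$ when $f_i\ne0$.

Let $d(w,w')$ be the least number of columns of $F$ whose span contains $w-w'$. This is a lower semicontinuous metric. It is invariant under scaling and bounded by $m$.

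The next lemma is a finite-sample form of the usual two-point argument for bias; see He and Simpson (1993).

**Lemma 2.** *Suppose that $W\sim N(0,I_m)$ and $W'\sim N(0,e^{-2D}I_m)$ can be coupled so that $P\{d(W,W')\le2k\}\ge q$. Then $R_k^y(s,X)\ge qD/2$ for every estimator $s$.*

*Proof.* Choose measurably a sparsest $v$ with $Fv=W-W'$, and write $v=F^t(W-W')+Xg$. Let $\xi$ be independent and uniform on a cube in $\mathbb R^p$. Put
$$y=F^tW+X\xi,\qquad y'=y-v=F^tW'+X(\xi-g).$$
As the cube grows, the laws of $y$ and $y'$ become arbitrarily close in total variation to the laws of the response when $\beta$ is uniform on the cube, with $\sigma=1$ and $\sigma=e^{-D}$ respectively.

When $d(W,W')\le2k$, some vector is within $k$ replacements of both $y$ and $y'$. The two worst-case losses, each truncated at $D$, then sum to at least $D$. Take expectations and let the cube grow. ∎

The next lemma is a transport inequality in the spirit of Marton (1986), with $m$ in place of $n$. The variance bound in its proof is a linearized Brascamp–Lieb inequality (cf. Carlen and Cordero-Erausquin, 2009).

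**Lemma 3.** *If $V$ has density $L$ with respect to $N(0,I_m)$, then $V$ can be coupled with $W\sim N(0,I_m)$ so that*
$$Ed(V,W)\le\tfrac12\{m\,\mathrm{Var}\,L(W)\}^{1/2}.$$

*Proof.* By Kantorovich–Rubinstein duality for lower semicontinuous metrics (Villani, 2003, Theorem 1.14), the minimal cost is the supremum of $Eg(V)-Eg(W)$ over measurable $g$ that are 1-Lipschitz for $d$. By Cauchy–Schwarz, it suffices to show that $\mathrm{Var}\,g(W)\le m/4$.

Let $E_i$ denote conditional expectation given $\Pi_iW$, where $\Pi_i=I-a_ia_i^t$. On the Hermite chaos of degree $r\ge1$, $E_i$ acts as $\Pi_i^{\otimes r}$, and
$$I-\Pi_i^{\otimes r}\succeq a_ia_i^t\otimes I^{\otimes(r-1)}.$$
Since $\sum_i\|f_i\|^2a_ia_i^t=I_m$, it follows that $\mathrm{Var}\,g\le\sum_i\|f_i\|^2E(g-E_ig)^2$. The function $g$ oscillates by at most one on lines parallel to $a_i$, so $E(g-E_ig)^2\le1/4$. Finally, $\sum_i\|f_i\|^2=m$. ∎

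We now hide an outlier by choosing its position at random. This is an instance of soft covering (Wyner, 1975). Let $m\ge3$, and choose

- an index $i$, uniform among those with $f_i\ne0$;
- a uniform unit vector $\xi$ in $a_i^\perp$;
- an independent $B^*\sim\mathrm{Beta}\{(m-1)/2,1\}$ and an independent random sign.

For $x\ge0$ put
$$\omega_x=e^{-x}\sqrt{B^*}\,\xi\pm\sqrt{1-e^{-2x}B^*}\;a_i .$$
Let $L_x$ be the density of $\omega_x$ with respect to the law of a uniform unit vector $\omega$.

**Lemma 4.** *Let $X$ have independent standard Gaussian entries if $p\ge3$, and let $X=(I_p,0)^t$ if $p\le2$. Then*
$$E_X\mathrm{Var}\{L_x(\omega)\mid X\}\le Cn^{-1}e^{mx}(1+mx)^{1/2}.$$

*Proof.* There are $N\ge n/2$ nonzero columns. Each $B_i=1-(a_i^t\omega)^2$ has law $\mathrm{Beta}\{(m-1)/2,1/2\}$. So $L_x=N^{-1}\sum_iw(B_i)$, where
$$w(z)=c_m\,e^{(m-1)x}(1-z)^{1/2}\,1\{z\le e^{-2x}\},\qquad c_m\le C\sqrt m .$$
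We have $Ew(B_i)=1$. By Jensen's inequality,
$$Ew(B_i)^2=Ew(e^{-2x}B^*)\le C\sqrt m\,e^{mx}(2x+2/m)^{1/2}.$$
It remains to show that $Ew(B_1)w(B_2)\le1$ for two distinct columns.

Given $X$, this expectation is a function $g(|\rho|)$ of $\rho=a_1^ta_2$. We claim that $g$ is nondecreasing. Condition on the length of the projection of $\omega$ on a plane containing $a_1$ and $a_2$. The angle of this projection is uniform. Since $w$ is nonincreasing, the upper level sets of $w(B_i)$ are arcs centered at $a_i$ on the circle with antipodal points identified. The overlap of two such arcs cannot decrease as their centers approach, which proves the claim.

If $a_1,a_2$ were independent and uniform, then $\rho$ would have density proportional to $(1-\rho^2)^{(m-3)/2}$, and $Eg(|\rho|)$ would equal one. So it suffices to show that our $|\rho|$ is stochastically smaller.

For $p\le2$ we have $\rho=0$. For $p\ge3$, the Gram matrix $P$ of $f_1,f_2$ is a $2\times2$ block of a uniform projection of rank $m$. It has the matrix beta density, proportional to
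$$\det(P)^{(m-3)/2}\det(I-P)^{(p-3)/2},\qquad 0\prec P\prec I$$
(Muirhead, 1982, Section 3.3). Given the diagonal of $P$, the density of $\rho$ is thus $(1-\rho^2)^{(m-3)/2}$ times a nonincreasing function of $|\rho|$. This gives the stochastic ordering. ∎

### The minimax risk

*Proof of Theorem 2.* The upper bounds follow from Theorem 1, because the risk is at most the maxbias plus $(\mathrm{Var}\log\hat\sigma)^{1/2}\le Cm^{-1/2}$. For (ii), fix $\delta$ and $\tau=\tau_0(\delta)$, pass to the limit, and then let $\delta\downarrow0$. When $k/m$ is bounded away from zero, the additive constant 2 in Theorem 1 is $O(U)$.

*The term $U$.* Take $X=(I_p,0)^t$, so that $d$ is the Hamming distance.

For $D=(2m)^{-1/2}$, the Kullback–Leibler divergence of $N(0,e^{-2D}I_m)$ from $N(0,I_m)$ is at most $mD^2=1/2$. By Pinsker's inequality, Lemma 2 applies with $q=1/2$.

Next, the $N(0,1)$ density is at least $e^{-D}$ times the $N(0,e^{-2D})$ density. For $e^{-D}=1-2k/m$, coordinatewise coupling makes $d$ stochastically at most $\mathrm{Bin}(m,2k/m)$, which has median $2k$. Again $q=1/2$. Together these two bounds give
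$$R_k^{y*}\ge U/10. \tag{8}$$

It remains to prove (iii), and to show that
$$\liminf R_k^{y*}/A\ge1\qquad\text{whenever }A/U\to\infty. \tag{9}$$
The lower bound in (i) then follows. Indeed, a sequence with $R_k^{y*}/(U+A)\to0$ would have $A/U\to\infty$ by (8), contradicting (9).

Fix a small $\zeta>0$. By passing to subsequences, we may assume that $k/m\to\varepsilon\in[0,1/2]$. If $\varepsilon<1/2$, then $U\ge2k/m$ forces $\kappa\to\infty$, so $n/m\to\infty$ and $\kappa\sim\log(n/m)$.

*Case 1: part (iii), and (9) for $\varepsilon=0$.* Let $X$ be Gaussian and $x=(1-\zeta)m^{-1}\log(n/m)$. Construct $\omega_x$ and $\omega_0$ from the same random variables, and let $\varrho\sim\chi_m$ be independent of them. Then $\varrho\omega_x-e^{-x}\varrho\omega_0$ is parallel to $a_i$.

By Lemma 4, both $L_x$ and $L_0$ have variance $o(1/m)$ on average over $X$. Apply Lemma 3 to $\varrho\omega_x$ and to $\varrho\omega_0$, and glue the couplings. This couples $N(0,I_m)$ with $N(0,e^{-2x}I_m)$ at distance at most $1+e$, where $e$ is a nonnegative integer with mean $o(1)$.

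Now glue $J=\lceil2(1-\zeta)k\rceil$ rescaled copies of this coupling, which gives $D=Jx$. By Markov's inequality, the extra distances sum to at most $\lfloor2\zeta k\rfloor=2k-J$ with probability tending to one. Lemma 2, averaged over $X$, gives the lower bound
$$(1-o(1))(1-\zeta)^2\,\frac km\log\frac nm .$$
This argument used only $n/m\to\infty$. Letting $\zeta\downarrow0$ proves (iii), and (9) for $\varepsilon=0$.

In the other two cases we use block diagonal designs, for which $d$ is additive over blocks. We complete such a design to size $n\times p$ with two kinds of rows. A row with its own coefficient leaves the residual space unchanged. A zero row adds one residual coordinate.

*Case 2: $0<\varepsilon<1/2$.* We first construct one block. Fix integers $r>l\ge2$, put $j=r-l$, and let $N\to\infty$. Let $G$ have $lN$ independent $N(0,I_r)$ rows, split into $l$ groups of $N$. Take a design with column space $\ker G^t$.

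The statistic $G^ty/\sqrt{lN}$ is an invertible linear image of $Fy$, and changing a response moves it along a row of $G$. Its law given $G$ approaches $N(0,\sigma^2I_r)$ in total variation, in probability and uniformly in $\sigma$. So we may work with the latter law. Put
$$D=(1-\zeta)\frac lj\log N,\qquad\lambda=e^{-2D}.$$

For a set $I$ of rows, let $E_I$ be their span, and put $B_I(v)=\mathrm{dist}(v,E_I)^2/\|v\|^2$. Draw $V'\sim N(0,I_r)$, and draw a set $S$ containing one uniformly chosen row from each group. Obtain $V$ from $V'$ by multiplying its component in $E_S^\perp$ by $\sqrt\lambda$ and stretching its component in $E_S$ to preserve the norm. Then $V-\sqrt\lambda V'\in E_S$, so these two vectors are at distance at most $l$.

Given $G$, the density of $V$ with respect to $N(0,I_r)$ is $L(v)=N^{-l}\sum_{S'}w\{B_{S'}(v)\}$, where
$$w(z)=\lambda^{-j/2}\Big(\frac{1-z/\lambda}{1-z}\Big)^{l/2-1}1\{z<\lambda\}\le\lambda^{-j/2}1\{z<\lambda\}.$$

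Condition on $S$, its rows and $V$, and denote this information by $\mathcal F$. The other rows remain independent Gaussian vectors. The fraction of sets $S'$ with $S'\cap S=I$ is at most $N^{-|I|}$. For such an $S'$, the conditional mean of $w\{B_{S'}(V)\}$ is as follows.

- If $I=\emptyset$, it equals one.
- If $I=S$, it is at most $\lambda^{-j/2}=N^{(1-\zeta)l}$.
- Otherwise $B_{S'}(V)/B_I(V)$ has law $\mathrm{Beta}\{j/2,(l-|I|)/2\}$, so the mean is at most $C_rB_I(V)^{-j/2}$.

In the last case, $B_I(V)$ is at least the squared distance from $E_I$ of the normalized component of $V$ in $E_S$. That component is uniform on the unit sphere of $E_S$, so $B_I(V)^{-1}=O_P(1)$. Therefore
$$E\{L(V)\mid\mathcal F\}\le1+N^{-\zeta l}+O_P(N^{-1}).$$
By Jensen's inequality, the mean Hellinger affinity $EL(V)^{-1/2}$ between the law of $V$ given $G$ and $N(0,I_r)$ tends to one. So for suitable fixed matrices $G$, the scales $1$ and $e^{-D}$ can be coupled at distance at most $l$ with probability tending to one.

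If $m$ is constant along a subsequence, we may take $k$ constant too. Use one block with $r=m$, $l=2k$ and $N=\lfloor p/l\rfloor$.

If $m\to\infty$, fix $l/r$ slightly below $2\varepsilon$. Use $J=\lfloor m/r\rfloor$ blocks with $N=\lfloor p/(Jl)\rfloor$, coupled independently. The total distance is at most $Jl+r+r\cdot\#\{\text{failed blocks}\}$. This is at most $2k$ with probability tending to one.

In both situations $\log N\sim\kappa$. Apply Lemma 2, and let $\zeta\downarrow0$ and $l/r\uparrow2\varepsilon$. This gives (9).

*Case 3: $\varepsilon=1/2$.* Put $j=m-2k$, so that $m/j\to\infty$. Also $p/j\to\infty$. Otherwise, along a subsequence,
$$\log\binom np\le p\log(en/p)=O\{j\log(m/j)\},$$
which would give $A=O(U)$.

Take $J=\lfloor(1+\zeta)j\rfloor$ blocks. Each is a Gaussian design with $p'=\lfloor p/J\rfloor$ columns and $n'=p'+m'$ rows, where $m'=\lfloor m/J\rfloor$. Both $p'$ and $m'$ diverge. Put
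$$D=(1-\zeta)\log\binom{n'}{p'},\qquad\lambda=e^{-2D}.$$

In one block, each set $S$ of $p'+1$ rows supports a unit vector $\alpha_S\in\mathbb R^{n'}$ orthogonal to the columns of the design. It is unique up to sign. Draw $S$ uniformly, draw $u'\sim N(0,I_{n'})$, and put
$$V=u'-(1-\sqrt\lambda)(\alpha_S^tu')\,\alpha_S .$$
Then $V-\sqrt\lambda u'$ is orthogonal to $\alpha_S$, so it can be fitted exactly on $S$. Hence $d(FV,\sqrt\lambda Fu')\le m'-1$.

Let $L$ be the density of $V$ with respect to $N(0,I_{n'})$. Let $S'$ be an independent copy of $S$, and put $\rho=\alpha_S^t\alpha_{S'}$. Gaussian integration gives
$$EL(u')^2=E\{1-(1-\lambda)^2\rho^2\}^{-1/2}\le E\min\Big\{\lambda^{-1/2},\ 1+\frac{\rho^2}{1-\rho^2}\Big\}. \tag{10}$$

Fix $S,S'$, and put $t=|S\setminus S'|$ and $\nu=|S\cap S'|$. For $t\ge3$ we claim that
$$E_X\frac{\rho^2}{1-\rho^2}\le Ct^{-1/2}. \tag{11}$$
Up to sign, $\alpha_S$ is uniform on the unit sphere of $\mathbb R^S$. So $\rho^2$ is at most a $\mathrm{Beta}(\nu/2,t/2)$ variable, and the mean in (11) is at most $\nu/(t-2)$. This suffices if $\nu\le6\sqrt t$.

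For larger $\nu$, note that the residual vectors supported on $S\cup S'$ form a uniform subspace of dimension $t+1$. Represent it as the column space of a Gaussian matrix $G$. Then $\alpha_S\propto Gv$ and $\alpha_{S'}\propto Gv'$, where the unit vectors $v$ and $v'$ are orthogonal to the rows of $G$ in $S'\setminus S$ and in $S\setminus S'$ respectively. These two vectors are uniform, independent of each other, and independent of the matrix $G_0$ of the $\nu$ common rows.

Since $(Gv)^tGv'=(G_0v)^tG_0v'$, the ratio $\rho^2/(1-\rho^2)$ is at most the squared cotangent of the angle between $G_0v$ and $G_0v'$. If $\phi$ is the angle between $v$ and $v'$, that cotangent has the law of $(\chi_\nu\cot\phi+z)/\chi_{\nu-1}$. Here $z\sim N(0,1)$ and all variables are independent. As $E\cot^2\phi=1/(t-2)$, its mean square is
$$\frac{\nu/(t-2)+1}{\nu-3}\le\frac2{t-2}+\frac2\nu .$$
This proves (11).

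For random $S,S'$, the variable $t$ is hypergeometric with mean $(p'+1)(m'-1)/n'\to\infty$. So $t\to\infty$ in probability. Moreover, because $\min(p',m')\to\infty$,
$$\lambda^{-1/2}P(t\le2)\le3n'^5\binom{n'}{p'}^{-\zeta}\to0 .$$
Hence (10) tends to one. For suitable fixed blocks, the scales $1$ and $e^{-D}$ can therefore be coupled at distance at most $m'-1$ with probability tending to one.

Couple the blocks independently. By Markov's inequality, at most $\lfloor\zeta j\rfloor=J-j$ of them fail, with probability tending to one. The total distance is then at most $m-j=2k$. By Stirling's formula, $\log\binom{n'}{p'}\sim J^{-1}\log\binom np$. Since $A\sim(2j)^{-1}\log\binom np$, Lemma 2 gives
$$\liminf R_k^{y*}/A\ge(1-\zeta)/(1+\zeta).$$
Letting $\zeta\downarrow0$ completes the proof of (9). ∎

### Hampel's problem

*Proof of Theorem 3.* For the upper bounds take $\tau=\max\{\tau_0(\delta),\log(1/\eta)\}$. Then the efficiency is at least $1-\eta$, and
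$$\pi(1)\le(1+\delta)\frac{\kappa+\tau}{m-2}\le(1+\delta)\frac{H+1+\tau_0(\delta)}{m-2}.$$
Since $H\ge\log2$, Theorem 1 with $\delta=1$ gives the stated order. Letting $\delta\downarrow0$ after passing to the limit gives the constant one.

For the lower bounds let $\sigma=1$. At a design of full rank, an equivariant estimator has the form
$$\log s=\log\|W\|+h(\omega),\qquad\omega=W/\|W\|,$$
and the two terms are independent. Efficiency at least $1-\eta$ implies $\mathrm{Var}\,h(\omega)\le2\eta v_m\le2\eta/m$.

Put $x=H/m$. By Lemma 4, some design satisfies
$$\mathrm{Var}\,L_x(\omega)\le C(1+H)^{1/2}/(m\eta).$$
In the construction of $\omega_x$, take $\xi$ to be the direction of $\Pi_iW$. Changing the single response $y_i$ then turns $W$ into a vector $W'$ with direction $\omega_x$ and $\Pi_iW'=\Pi_iW$. With $B_i=1-(a_i^t\omega)^2$,
$$E\log\frac{\|W'\|}{\|W\|}\ge x+\tfrac12E\log B_i\ge x-\frac2m .$$
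By Cauchy–Schwarz, $|Eh(\omega_x)-Eh(\omega)|\le C(1+H)^{1/4}/m$. So at this design
$$m\,\mathrm{MB}_1^y(s,X)\ge H-C(1+H)^{1/4}. \tag{12}$$

To cover bounded $H$, take $X=(I_p,0)^t$. Let $\Delta$ be the largest change in $\log s$ caused by replacing one response. It depends only on $\omega$, so it is independent of $\|W\|$. Let $s_i$ be the estimate after replacing $W_i$ by an independent copy. Then
$$1=\mathrm{Cov}(\log s,\|W\|^2)=\sum_{i=1}^mE\{(\log s-\log s_i)(W_i^2-1)\}\le E\{\Delta(\|W\|^2+m)\}=2m\,E\Delta .$$
Thus $m\,\mathrm{MB}_1^y(s,X)\ge1/2$. Together with (12), this proves both lower bounds. ∎
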